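# The Price of Manifold Identification in Regularized Stochastic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging attains the optimal rate $t^{-1/2}$ for stochastic convex optimization. Lee and Wright showed that, at a nondegenerate strong minimizer, it also identifies the optimal manifold. We ask whether any algorithm can offer both guarantees when the minimizer is only assumed to be unique. For flat manifolds, such as sparsity patterns, one can. For the nuclear norm, none can. Suppose that the solution has rank $r$ and that the optimal gradient has $m$ singular values at the regularization threshold. With exact gradients, the best rate compatible with identifying the rank is $t^{-4/(r(m-r))+o(1)}$. With stochastic gradients, the rate $t^{-1/2+o(1)}$ survives for exactly five degenerate pairs $(r,m)$ with $r\ge1$. We determine the optimal stochastic exponent for rank-one solutions and for a range that includes $m=r+1$, and we bracket it in all other cases. Each lower bound holds for every randomized method, on a single fixed smooth convex problem.

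**Keywords:** manifold identification, nondegeneracy, nuclear norm, oracle complexity, stochastic approximation.

## 1. Introduction

Two things are wanted from an online algorithm for regularized learning. Its objective error should decrease as fast as possible, and its iterates should have the structure that the regularizer was chosen to induce. The regularized dual averaging (RDA) method of Nesterov (2009) and Xiao (2010) meets the first requirement. Lee and Wright (2012) proved that it meets the second when the minimizer is nondegenerate and the objective grows quadratically along the optimal manifold.

The convergence rate needs neither hypothesis, so one may hope that a better algorithm would also identify the manifold without them, at the same rate. We show that this is impossible in general, and we measure the loss.

### 1.1 Problem Setting and Results

We consider

$$\min_{w\in\mathbb R^{p\times q}}\ \phi(w):=f(w)+\|w\|_*,\qquad f(w):=\mathbb E_\xi F(w;\xi),\tag{1}$$

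where $p\le q$ and $F(\cdot;\xi)$ is smooth and convex. The regularization weight has been scaled to one. The optimal manifold consists of the matrices with the same rank $r$ as the minimizer $w^*$. Let $m$ be the number of singular values of $\nabla f(w^*)$ equal to one. Then $m\ge r$, and nondegeneracy means $m=r$. Put

$$d:=r(m-r),\qquad \ell:=\tfrac12r(r+1)-1,\qquad e:=d+\ell.\tag{2}$$

We seek the largest $\alpha$ for which iterates of rank $r$ can have objective error $t^{-\alpha+o(1)}$ after $t$ gradient queries. The answers are as follows; all rows after the first assume $d\ge1$.

| Case | Stochastic gradients | Exact gradients |
|---|---|---|
| $d=0$ | at least $1/2$ | $\infty$ |
| $r=1$ | $\min\{1/2,\ 4/(m+3)\}$ | $4/d$ |
| $e\ge2d$ | $1\big/\big(2+\frac{d(e-4)_+}{4e}\big)$ | $4/d$ |
| all others | between $\frac4{d+8}$ and $\frac4{d+4}$, and below $1/2$ | $4/d$ |

Asking for the correct rank therefore brings a curse of dimensionality into a convex problem. Even the mildest degeneracy, $m=r+1$, gives a stochastic exponent close to $4/(r+8)$ for large $r$. When $d>4$, exact gradients cannot deliver the $1/t$ rate of the proximal gradient method.

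### 1.2 Earlier Work on Identification

Identification under nondegeneracy rests on partial smoothness (Lewis, 2003; Hare and Lewis, 2004). Since Lee and Wright (2012), almost sure finite identification has been proved for a variant of dual averaging (Duchi and Ruan, 2021), for variance-reduced methods (Poon et al., 2018), and for a normal-map method (Qiu et al., 2023). All of these results assume nondegeneracy.

Without it, Fadili et al. (2018) show that the iterates of proximal splitting methods eventually have rank between $r$ and $m$. Qin and Liang (2025) illustrate that the outcome can depend on the starting point. Active sets and supports of degenerate problems can be identified with the help of error bounds or related regularity conditions (Facchinei et al., 1998; Díaz et al., 2026; Xia et al., 2026). We know of no earlier bound, valid for all methods, on the convergence rate that identification permits in convex problems.

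Several of our tools have known origins. The geometry of spherical caps comes from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975), and the exponent $4/(d+4)$ also arises in estimating a convex body from noisy support values (Guntuboyina, 2012). The sampling argument in Lemma 8 is the inference-dimension technique of Kane et al. (2017). Combining many scales into one hard instance is standard for individual lower bounds (Antos and Lugosi, 1998).

### 1.3 Notation and Terminology

We write $\|\cdot\|$ for the Frobenius norm, $B(x,h)$ for a closed ball, and $n:=pq$. The objective error is $\Delta(w):=\phi(w)-\phi(w^*)$. The matrix $T_r(w)$ is the singular value decomposition of $w$ truncated to $r$ terms. The positive constants $c,C$ may change from line to line, and never depend on the accuracy parameters $\epsilon,\delta$. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$.

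## 2. Assumptions and Basic Results

### 2.1 Problems and Methods

The constants $L>0$, $R>0$ and $G>\sqrt p$ are fixed and known. The last inequality leaves room for noise at every value of $m$.

**Assumption 1** *Each $F(\cdot;\xi)$ is convex, its gradient is $L$-Lipschitz with norm at most $G$, and $\mathbb E\nabla F=\nabla f$. The function $\phi$ has a unique minimizer $w^*$, and $\|w^*\|_*\le R$.*

A *method* is a possibly randomized rule that chooses query points $z_1,z_2,\dots$ from the earlier answers and reports $w_t$ after $t$ queries. It is defined for every sequence of answers, and its computation is unrestricted. The *stochastic oracle* returns $\nabla F(z_j;\xi_j)$ for a fresh sample $\xi_j$, as in RDA. The *exact oracle* returns $f(z_j)$ and $\nabla f(z_j)$.

### 2.2 Degeneracy and Optimal Exponents

**Definition 1 (Type)** *A problem satisfying Assumption 1 has type $(r,m)$ if $\operatorname{rank}w^*=r$ and exactly $m$ singular values of $u^*:=-\nabla f(w^*)$ equal one.*

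**Definition 2 (Optimal Exponent)** *For the stochastic oracle, $\alpha_{\rm st}(r,m)$ is the supremum of those $\alpha$ for which some method satisfies*

$$\mathbb P\big(\operatorname{rank}w_t=r,\ \Delta(w_t)\le t^{-\alpha}\big)\to1$$

*on every problem of type $(r,m)$. We define $\alpha_{\rm ex}(r,m)$ in the same way for the exact oracle.*

In (2), $d$ is the dimension of the Grassmannian of $r$-planes in $\mathbb R^m$. The number $e$ is the dimension of the set of positive semidefinite $m\times m$ matrices of rank $r$ and unit norm. For $d\ge1$, define

$$\kappa^+:=\frac{d(e-4)_+}{4e},\qquad
\kappa^-:=\begin{cases}\kappa^+,&e\ge2d,\\[2pt] \max\{0,\frac{d-4}4,\frac{e-4}8\},&e<2d.\end{cases}\tag{3}$$

For $d=0$, put $\kappa^+:=0$.

### 2.3 Minimization from Inexact Values

**Lemma 3** *The difference $\phi(y)-\phi(x)$ can be estimated within $\tau$, with failure probability $\exp(-\log^2(1/\epsilon))$, from $\tilde O(1+\|y-x\|^2/\tau^2)$ stochastic queries.*

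**Proof** For $s$ uniform on $[0,1]$, the variable $\langle\nabla F(x+s(y-x);\xi),y-x\rangle$ has mean $f(y)-f(x)$ and magnitude at most $G\|y-x\|$. Apply Hoeffding's inequality. The regularizer is known exactly. ■

**Lemma 4** *Let $u$ be convex and continuous on a known compact convex set $K\subset\mathbb R^n$, with $\max_Ku-\min_Ku\le\Omega$. If values of $u$ on $K$ are available with error at most $\tau$, then $O(\log^n(2+\Omega/\tau))$ evaluations produce a point of $K$ with value at most $\min_Ku+C_n\tau$.*

**Proof** Results of this kind are classical (Nemirovski and Yudin, 1983; Agarwal et al., 2013). See Appendix B for a proof. ■

## 3. An Identification Algorithm

We first suppose that the type is known, with $r\ge1$, and that $\epsilon$ is sufficiently small for the problem at hand. Our search involves only $\epsilon^{-O(1)}$ estimates. The probability that any of them fails is thus smaller than every power of $\epsilon$, and we call this *high probability*.

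### 3.1 Reduction to a Semidefinite Face

**Lemma 5** *With $\tilde O(\epsilon^{-2})$ stochastic queries or $\tilde O(1)$ exact queries, one can find $\hat w$ with $\|\hat w\|_*\le R$, and matrices $P\in\mathbb R^{p\times m}$, $Q\in\mathbb R^{q\times m}$ with orthonormal columns, such that with high probability $\Delta(\hat w)\le\epsilon$ and*

$$\mathcal X:=\{PSQ^T: S\succeq0,\ \operatorname{rank}S\le r,\ \operatorname{tr}S\le R\}$$

*contains a point $\bar w$ with $\Delta(\bar w)\le\epsilon$.*

**Proof** Put $\delta^2=\epsilon/\log(1/\epsilon)$. Lemmas 3 and 4 give $\hat w$ with $\Delta(\hat w)=O(\delta^2)$. Smoothness and optimality imply

$$\|\nabla f(\hat w)-\nabla f(w^*)\|^2\le2L\big[f(\hat w)-f(w^*)+\langle u^*,\hat w-w^*\rangle\big]\le2L\Delta(\hat w).$$

Averaging $\tilde O(1/\epsilon)$ stochastic gradients at $\hat w$, or taking one exact gradient, therefore gives $\hat u$ with $\|\hat u-u^*\|=O(\delta)$. Let $P,Q$ contain its $m$ leading singular vectors.

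Write $w^*=\sum_{i\le r}s_ia_ib_i^T$ in singular value form. Since $u^*\in\partial\|w^*\|_*$, each $(a_i,b_i)$ is an eigenvector of $\left(\begin{smallmatrix}0&u^*\\u^{*T}&0\end{smallmatrix}\right)$ for its largest eigenvalue, which equals one and has multiplicity $m$. The spectral projector of an isolated group of eigenvalues is locally Lipschitz in the matrix. Hence there are unit vectors $y_i\in\mathbb R^m$ with $\|(Py_i,Qy_i)-(a_i,b_i)\|=O(\delta)$. The Rayleigh quotient is stationary at an eigenvector, so $(Py_i)^Tu^*(Qy_i)=1-O(\delta^2)$.

Take $\bar w=\sum_is_iPy_iy_i^TQ^T$. Then $\|\bar w\|_*=\|w^*\|_*$, $\|\bar w-w^*\|=O(\delta)$, and $\langle u^*,w^*-\bar w\rangle=O(\delta^2)$. Smoothness gives $\Delta(\bar w)=O(\delta^2)$, which is at most $\epsilon$ for small $\epsilon$. ■

### 3.2 Nearly Flat Cells

For any $w$, put $Z=w-T_r(w)$. The nuclear norm is affine on the segment $[w-Z,w+Z]$, so $\Delta(w-Z)+\Delta(w+Z)\le2\Delta(w)+L\|Z\|^2$. As $\Delta\ge0$, we obtain

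$$\Delta(T_r(w))\le2\Delta(w)+L\|w-T_r(w)\|^2.\tag{4}$$

Under quadratic growth the last term is $O(\Delta(w))$ near $w^*$, because $\|Z\|\le\|w-w^*\|$. Truncation then costs only a constant factor. Without growth, we control this term by a covering.

**Lemma 6** *The set $\mathcal X$ is covered by $O(\epsilon^{-d/4})$ compact convex cells, on each of which $\Delta(T_r(w))\le2\Delta(w)+LR^2\epsilon$.*

**Proof** Take an $\epsilon^{1/4}$-net of the rank-$r$ orthogonal projectors on $\mathbb R^m$. For each member $\Pi$, use the cell

$$\{PSQ^T:S\succeq0,\ \operatorname{tr}S\le R,\ \operatorname{tr}((I-\Pi)S)\le R\sqrt\epsilon\}.$$

These cells cover $\mathcal X$. In each of them, the eigenvalues of $S$ beyond the $r$th sum to at most $R\sqrt\epsilon$. Now apply (4). ■

### 3.3 Anchors

Minimizing over every cell suffices for the exact oracle. With noise, each function value would cost $\epsilon^{-2}$ samples, so the cells must share their work.

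We call $x$ *$(h,\tau)$-anchored* if we know a point $a$ with $\|x-a\|\le h$ and $\Delta(a)\le\tau$. Convex combinations of such points are again $(h,\tau)$-anchored. By Lemma 3, the value $\Delta(x)$ at an anchored point can be estimated within $2\tau$ from $\tilde O(1+h^2/\tau^2)$ queries.

A finite list of points is *$s$-independent* if each member lies at distance more than $s$ from the convex hull of the others.

**Lemma 7** *An $s$-independent list in $\mathcal X$ has $O(s^{-e/2}\log^2(1/s))$ members as $s\to0$.*

**Proof** See Appendix A. ■

**Lemma 8 (Refinement of Anchors)** *Let $X\subset\mathcal X$ consist of $\epsilon^{-O(1)}$ points, all $(h,\tau)$-anchored. Suppose that $\tau\ge\epsilon$ and $\epsilon\le h'\le h\le2R$. With high probability, $\tilde O\big(h'^{-e/2}(1+h^2/\tau^2)\big)$ stochastic queries produce a set $X'\subset X$ that contains every $x\in X$ with $\Delta(x)\le\tau$, and whose points are all $(h',C\tau)$-anchored. Here $C$ depends only on $n$.*

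**Proof** Put $\beta=(2C_n+4)\tau$, $\nu=1/(2n+2)$, $s=\nu h'/4$ and $\eta=\beta/s$. The function

$$\Delta_\eta(x):=\min_w\{\Delta(w)+\eta\|w-x\|\}$$

is convex and $\eta$-Lipschitz, and $0\le\Delta_\eta\le\Delta$. For $x\in X$ we have $\Delta_\eta(x)\le\tau+\eta h$, so the minimum is attained in $B(x,2h)$. Every point of that ball is $(3h,\tau)$-anchored. Lemma 4 thus gives, at cost $\tilde O(1+h^2/\tau^2)$, a point $a(x)$ and a number $v(x)$ with

$$\Delta(a(x))+\eta\|a(x)-x\|\le v(x)\le\Delta_\eta(x)+\beta.$$

We call this a *probe* of $x$. For the analysis, draw the outcomes of all possible probes in advance and condition on them. With high probability they are all correct.

A list $Y$ of probed points can *resolve* a point $x$ in two ways.

(i) We *accept* $x$ if it is within $s$ of a convex combination of points $y\in Y$ with $v(y)\le3\beta/\nu$. The same combination $a$ of the points $a(y)$ satisfies $\Delta(a)+\eta\|a-x\|\le4\beta/\nu$. Hence $x$ is $(h',4\beta/\nu)$-anchored.

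(ii) We *reject* $x$ if some $z\in Y$ is within $s$ of a convex combination $\lambda x+\sum_i\lambda_iy_i$, where $y_i\in Y$ and $v(z)>\sum_i\lambda_iv(y_i)+3\beta$. In this case convexity gives

$$\lambda\Delta_\eta(x)\ge v(z)-2\beta-\textstyle\sum_i\lambda_iv(y_i)>\beta,$$

so $\Delta(x)>\tau$.

We claim that in any list from $X$, at most $M=\tilde O(s^{-e/2})$ members are not resolved by the rest. Group these members by $v$. The first group has $v\le3\beta/\nu$. The others have $v\in((1-\nu)V,V]$, where $V=(3\beta/\nu)(1-\nu)^{-j}$ and $j\ge1$. There are $O(\log(1/\epsilon))$ groups.

Suppose that a member $z$ of a group is within $s$ of the convex hull of the other members of that group. In the first group, $z$ is then accepted. In any other group, Carathéodory's theorem provides a combination in which some member $x$ has weight $\lambda\ge2\nu$. Then

$$v(z)-\textstyle\sum_i\lambda_iv(y_i)>(1-\nu)V-(1-2\nu)V\ge3\beta,$$

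so $x$ is rejected. Both conclusions are contradictions. Each group is therefore $s$-independent, and Lemma 7 proves the claim.

Now probe $2M$ independent uniform draws from the unresolved part of $X$, and remove every point that they resolve. By exchangeability, one further draw would remain unresolved with probability at most $M/(2M+1)$. Each round thus halves the expected number of unresolved points. After $\lceil\log^2(1/\epsilon)\rceil$ rounds, none remain with high probability. Let $X'$ be the set of accepted points. ■

### 3.4 Identification

---
**Algorithm 1** Search$(r,m,\epsilon)$.

1. If $r=0$, return $0$. Otherwise compute $\hat w$ and $\mathcal X$ as in Lemma 5.
2. Let $X$ be a net of $\mathcal X$ with mesh $\epsilon/(G+\sqrt p)$. Anchor it at $\hat w$, with $h_0=2R$ and $\tau_0=2\epsilon$.
3. If the oracle is stochastic and $d\ge1$, put $J=\lceil\sqrt{\log(1/\epsilon)}\rceil$. For $j=1,\dots,J$, refine $X$ by Lemma 8 to the radius $h_j=2R\epsilon^{jd/(2eJ)}$.
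4. For each cell $\mathcal C$ that meets $X$, minimize $\phi$ over $\operatorname{conv}(X\cap\mathcal C)$ by Lemma 4. Use the anchors if the oracle is stochastic.
5. Return $T_r(w)$, where $w$ is the result with the smallest estimated value. Return $0$ if $X$ is empty.
---

**Lemma 9** *For the correct type, Algorithm 1 returns a matrix of rank at most $r$ with error at most $\epsilon^{1-o(1)}$, with high probability. It uses at most $\epsilon^{-2-\kappa^+-o(1)}$ stochastic queries, or $\tilde O(\epsilon^{-d/4})$ exact queries.*

**Proof** Since $\phi$ is $(G+\sqrt p)$-Lipschitz, the net contains a point with error at most $2\epsilon$. This point survives step 3. By Lemmas 4 and 6, the output has error $O(C^J\epsilon)=\epsilon^{1-o(1)}$.

The query counts for the exact oracle, and for $d=0$, follow from Lemmas 3–6. In the remaining case, refinement $j$ costs

$$\tilde O\big(h_j^{-e/2}h_{j-1}^2\epsilon^{-2}\big)\le\tilde O\big(\epsilon^{-2-1/J}h_j^{2-e/2}\big)\le\tilde O\big(\epsilon^{-2-\kappa^+-1/J}\big).$$

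Step 4 costs $\tilde O(\epsilon^{-d/4}h_J^2\epsilon^{-2})=\tilde O(\epsilon^{-2-d/4+d/e})$, which obeys the same bound. ■

We now remove the need to know the type or the horizon.

---
**Algorithm 2** Identification for an unknown type.

Epoch $k=1,2,\dots$ uses $2^k$ queries.

1. Divide half of the budget equally among the pairs $0\le r'\le m'\le p$. For each pair, run Algorithm 1 with the smallest dyadic $\epsilon$ that its query bound permits. If there is none, use the candidate $0$.
2. Use the other half to estimate $\phi(w)-\phi(0)$ for each candidate $w$.
3. Keep the candidates whose estimates are within $1/k$ of the smallest. Among them choose one of least rank, breaking ties by the smallest estimate. Report it throughout the next epoch.
---

**Theorem 10 (Identification without Nondegeneracy or Growth)** *Suppose that Assumption 1 holds. Let $\alpha<1/(2+\kappa^+)$ for the stochastic oracle, or $\alpha<4/d$ for the exact oracle. Then, almost surely, Algorithm 2 satisfies $\operatorname{rank}w_t=r$ and $\Delta(w_t)\le t^{-\alpha}$ for all sufficiently large $t$.*

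**Proof** The stochastic estimates in step 2 have error at most $k2^{-k/2}$, except with probability $O(\exp(-ck^2))$. The exact oracle has no such error. These failure probabilities and those of Lemma 9 are summable over $k$. Almost surely, therefore, only finitely many epochs fail.

In every sufficiently late epoch, the candidate for the correct type has rank at most $r$ and error $o(2^{-\alpha k})$, where we may assume $\alpha>0$. It is kept in step 3. All kept candidates have error $O(1/k)$ and lie in a fixed compact set. They converge to $w^*$ by uniqueness, so eventually they have rank at least $r$. The selected candidate thus has rank exactly $r$. Its error exceeds that of the correct candidate by at most twice the estimation error. ■

Flat manifolds need only the selection step.

**Proposition 11 (Flat Manifolds)** *In (1), replace the nuclear norm by any known finite convex regularizer, and keep Assumption 1. Let $\mathcal A$ be a finite family of affine subspaces that contains the whole space and is closed under nonempty intersections. Write $A(w)$ for its smallest member containing $w$. Some stochastic method almost surely has $A(w_t)=A(w^*)$ for all large $t$, and $\Delta(w_t)\le t^{-1/2+o(1)}$.*

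**Proof** Obtain one candidate for each $A\in\mathcal A$ by applying Lemmas 3 and 4 to $A\cap\{\|w\|_*\le R\}$, when this set is nonempty. Select as in Algorithm 2, with $\dim A(w)$ in place of rank. For $w$ near $w^*$ we have $A(w)\supseteq A(w^*)$, so the proof of Theorem 10 applies. ■

This covers the $\ell_1$, group-$\ell_1$ and discrete total variation regularizers.

## 4. Lower Bounds for Manifold Identification

Fix a type with $d\ge1$. We pad $m\times m$ matrices with zeros to size $p\times q$. Let $U$ be the padded identity, and let $\mathcal M$ be the set of padded positive semidefinite matrices of rank $r$.

We have $\|w\|_*\ge\langle U,w\rangle$, with equality on $\mathcal M$. Hence, if $g$ is smooth and convex with unique minimizer $w^*\in\mathcal M$, the loss

$$f=g-\langle U,\cdot\rangle\tag{5}$$

gives a problem with unique minimizer $w^*$, type $(r,m)$, and $\Delta\ge g-\min g$.

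Fix a closed ball $B_1$, centered in $\mathcal M$, whose points all have rank at least $r$ and nuclear norm at most $R$. If nested closed balls in $B_1$ have centers in $\mathcal M$ and radii tending to zero, their common point belongs to $\mathcal M$.

### 4.1 Hiding a Low-Rank Point

We need many well-separated points of $\mathcal M$ whose distances are controlled by the distances between their ranges. In this subsection, constants may depend on $B$, $\theta$ and $\tau$.

**Lemma 12** *Let $B=B(x_0,\varrho)$ with $x_0\in\mathcal M$, and let $\theta\in(0,1]$. For all small $\delta$, with $\Lambda:=\delta^{(\theta-1)/2}$, there are*

$$N\ge\frac{c\,\delta^{-d/2}}{\Lambda^{(d-\ell)_+}\log(1/\delta)+\Lambda^d\delta^{\theta\ell/2}}\tag{6}$$

*points $x_i\in\mathcal M\cap B(x_0,\varrho/2)$, with range projectors $\Pi_i$, such that $\|x_i\|=\|x_0\|$, $x_i\succeq c\Pi_i$, and*

$$c\,\delta^{\theta/2}\le\|x_i-x_j\|\le C\Lambda\|\Pi_i-\Pi_j\|\qquad(i\ne j).\tag{7}$$

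*For $\theta=1$, one can take $N\ge\delta^{-d/2}$ and $\operatorname{tr}x_i=\operatorname{tr}x_0$ for all $i$.*

**Proof** See Appendix A. ■

Let $H(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. For a closed convex set $K$, the function $H(\operatorname{dist}(\cdot,K)/h)$ is a rescaled Moreau envelope of the distance. It is convex, and its gradient is bounded by $1/h$ and is $1/h^2$-Lipschitz.

**Lemma 13 (A Hiding Family)** *In the setting of Lemma 12, let $\tau>0$. For all small $\delta$, there are a number $\epsilon=c\delta^2$, disjoint sets $C_1,\dots,C_N$, and nonnegative convex functions $g_0,\dots,g_N$ such that, for $i\ge1$:*

(a) *$\nabla g_i$ is bounded by $\tau$ and is $\tau$-Lipschitz;*

(b) *$g_i$ vanishes on a ball around $x_i$, and $g_i\ge\epsilon$ outside $B$;*

(c) *$g_i$ and $g_0$ have equal values and gradients outside $C_i$, and $\|\nabla g_i-\nabla g_0\|\le C\delta^{2-\theta}$ everywhere;*

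(d) *if $\operatorname{rank}w\le r$ and $g_i(w)<\epsilon$, then $w\in C_i$.*

**Proof** Put $\rho=\|x_0\|$, $h=c_1\delta^\theta$, $\omega=c_2\delta$ and $\epsilon=\tau\omega^2/4$, where $c_2\le c_1$ are small constants. Define

$$K_0=B(0,\rho-3h),\qquad K_i=\operatorname{conv}(K_0\cup B(x_i,h)),\qquad\mathcal P=\operatorname{conv}\{x_1,\dots,x_N\}+B(0,\omega),$$

$$g_i(w)=2\epsilon\Big[H\Big(\frac{\operatorname{dist}(w,K_i)}h\Big)+H\Big(\frac{\operatorname{dist}(w,\mathcal P)}\omega\Big)\Big].$$

Properties (a) and (b), and the gradient bound in (c), follow directly.

Let $C_i=\{w:\langle w,x_i\rangle>(\rho-4h)\|w\|\}$. A unit vector $u\in C_i$ satisfies $\|\rho u-x_i\|^2<8\rho h$, so (7) makes these cones disjoint when $c_1$ is small. If $w\notin C_i\cup K_0$, the half-space that supports $K_0$ in the direction of $w$ also contains $B(x_i,h)$. Thus every $w\notin C_i$ has the same projection onto $K_0$ and $K_i$. This proves (c).

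For (d), the inequality $g_i(w)<\epsilon$ gives $\operatorname{dist}(w,K_i)<h$, and also $\|w-y\|\le2\omega$ for some convex combination $y=\sum_j\lambda_jx_j$. Since $\operatorname{rank}w\le r$, the eigenvalues of $y$ beyond the $r$th are at most $2\omega$. Let $\Pi$ project onto $r$ leading eigenvectors of $y$. Then

$$2m\omega\ge\operatorname{tr}((I-\Pi)y)\ge c\sum_j\lambda_j\operatorname{tr}((I-\Pi)\Pi_j)=\frac c2\sum_j\lambda_j\|\Pi_j-\Pi\|^2.$$

Together with (7), this gives

$$\rho^2-\|y\|^2=\frac12\sum_{j,k}\lambda_j\lambda_k\|x_j-x_k\|^2\le C\Lambda^2\omega=Cc_2\delta^\theta.$$

For small $c_2$ we obtain $\|w\|\ge\rho-2h$. Hence $\operatorname{dist}(w,K_0)\ge h>\operatorname{dist}(w,K_i)$, which forces $w\in C_i$. ■

### 4.2 Stochastic Gradients

**Theorem 14 (Lower Bound for the Stochastic Oracle)** *Let $d\ge1$ and $\alpha>1/(2+\kappa^-)$. For every method there is a problem of type $(r,m)$ on which*

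$$\liminf_{t\to\infty}\ \mathbb P\big(\operatorname{rank}w_t\le r,\ \Delta(w_t)\le t^{-\alpha}\big)=0.\tag{8}$$

**Proof** *The noise.* Take $F(w;\xi)=f(w)+\langle\xi,w\rangle$. The entries of $\xi$ are independent, with density $\sigma^{-1}\cos^2(\pi x/2\sigma)$ on $[-\sigma,\sigma]$. We choose $\sigma$ so that $\|\xi\|\le(G-\sqrt m)/2$.

The square root of the density of $\xi$ is Lipschitz with compact support. Two translates at distance at most $\gamma$ therefore have Hellinger affinity at least $1-C\gamma^2$. Suppose that two losses have gradients differing by at most $\gamma$, and that a method makes at most $b$ queries at points where they differ. Backward induction over the queries shows that the two laws of the transcript have affinity at least $1-Cb\gamma^2$. Their total variation distance is then at most

$$C\gamma\sqrt b.\tag{9}$$

*The scale.* By (6), we have $N\to\infty$ and $N\delta^{2\theta-4}\ge\delta^{-2(2+\kappa)+o(1)}$ in each of the following cases.

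| $\theta$ | Condition | Bound on $N$, up to logarithms | $\kappa$ |
|---|---|---|---|
| $d/e$ | $\ell\ge d$ | $\delta^{-d/2}$ | $d(e-4)/(4e)$ |
| $1/2$ | $\ell\le d$ | $\delta^{-e/4}$ | $(e-4)/8$ |
| $1$ | none | $\delta^{-d/2}$ | $(d-4)/4$ |
| small | none | $\delta^{-\theta d/2}$ | $-\theta$ |

By (3), we can fix a case with $\alpha(2+\kappa)>1$.

*One stage.* Suppose that $g^{(1)},\dots,g^{(k-1)}$, a ball $B_k$ centered in $\mathcal M$, and a number $\tau_k>0$ have been chosen. Apply Lemma 13 to $B_k$ and $\tau_k$. Let $\mathbb P_i$ be the law of the run on (5) with $g=\sum_{j<k}g^{(j)}+g_i$. Put

$$b=\lfloor c\,\delta^{2\theta-4}/k^2\rfloor,\qquad t_k=\lfloor bN/k\rfloor.$$

Take $\delta$ so small that $N\ge k$, $t_k>t_{k-1}$ and $t_k^{-\alpha}<\epsilon$. The last requirement can be met because $\alpha(2+\kappa)>1$.

Let $E_i$ be the event that $w_{t_k}\in C_i$, or that more than $b$ of the first $t_k$ queries lie in $C_i$. Disjointness gives $\sum_i\mathbb P_0(E_i)\le1+t_k/b$. Some $i$ therefore has $\mathbb P_0(E_i)\le2/k$.

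The event $E_i$ is determined by the run stopped just before the answer to its $(b+1)$st query in $C_i$. With a small constant $c$ in the definition of $b$, property (c) and (9) give $\mathbb P_i(E_i)\le3/k$. Set $g^{(k)}=g_i$. Let $B_{k+1}$ be a ball around $x_i$, of radius at most $1/k$, on which $g^{(k)}$ vanishes.

*All stages.* Choose the numbers $\tau_k$ successively, so that $\sum_k\tau_k\le\min\{L,(G-\sqrt m)/2\}$. Using (9), also make each tail $\sum_{j>k}\tau_j$ so small that the later terms change the law of the first $t_k$ steps by at most $1/k$.

Put $g=\sum_kg^{(k)}$. By (b), its only zero is the common point of the balls $B_k$. Thus (5) satisfies Assumption 1 and has type $(r,m)$. Since $\Delta\ge g^{(k)}$, property (d) shows that the event in (8) has probability at most $4/k$ at time $t_k$. ■

### 4.3 Exact Gradients

An exact gradient can reveal an arbitrarily small summand. We must therefore insert later stages without changing the function outside a small neighborhood of its minimizers.

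Call a convex function *$\tau$-mild* if its set of minimizers is nonempty and compact, its gradient is bounded by $\tau$ and is $10\tau$-Lipschitz, and its gradient is $\tau$-Lipschitz on a neighborhood of the minimizers.

**Lemma 15 (Insertion)** *Let $g$ be $\tau$-mild on a Euclidean space, and let $W$ be an open set containing $Z=\arg\min g$. For every sufficiently small $a>0$ there is $\eta\in(0,a]$ with the following property. Let $v$ be convex, with $0\le\min v\le\eta$ and $\arg\min v\subset\operatorname{int}Z$, and let $\nabla v$ be bounded by $\eta$ and $\eta$-Lipschitz. Then*

$$g\oplus v:=\min g+\frac a2+v+aH\Big(\frac{g-\min g-v}a\Big)$$

*is $\tau$-mild, has the same minimizers as $v$, and has the same value and gradient as $g$ outside $W$. Moreover, $g\oplus v\ge g$ and $g\oplus v\ge\min g+a/2+v$, with equality in the latter on $Z$.*

**Proof** See Appendix B. ■

**Theorem 16 (Lower Bound for the Exact Oracle)** *Let $d\ge1$ and $\alpha>4/d$. For every method using the exact oracle, there is a noiseless problem of type $(r,m)$ on which (8) holds.*

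**Proof** Fix $\tau=\min\{L/10,\,G-\sqrt m\}$. Start with a $\tau$-mild function $g^{(1)}$ whose set of minimizers contains $B_1$ in its interior. All runs below use the loss (5) and share one random seed.

At stage $k$, we have a $\tau$-mild function $g^{(k)}$, an open neighborhood $W_k$ of its minimizers, and a ball $B_k\subset\operatorname{int}\arg\min g^{(k)}$ centered in $\mathcal M$. Obtain $a_k,\eta_k$ from Lemma 15. Apply Lemma 13 to $B_k$, with $\theta=1$, gradient parameter $\eta_k/4$, and points $x_i$ of common trace $s_0$. Put $t=t_k=\lfloor N/k\rfloor$ and $\epsilon_k=\epsilon$. Since $\alpha>4/d$, a small $\delta$ gives $t_k>t_{k-1}$ and $t_k^{-\alpha}<\epsilon_k/2$.

*Hiding the trace.* We construct a scalar function $\psi$ that keeps the queries away from the minimizers. Choose a closed interval $I_0$ around $s_0$ so short that $(s/s_0)x_i$ is interior to $\{g_i=0\}$ for all $i\ge1$ and $s\in I_0$. Put $\tau'=\eta_k/(20m)$ and $\psi_0=\tau'H(\operatorname{dist}(\cdot,I_0))$.

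Inductively, let $\psi_j$ be $\tau'$-mild, with minimizing interval $I_j$ of positive length. Run the method with the answers given by the formula

$$g^{(k)}\oplus\big(g_0+\psi_j(\langle U,\cdot\rangle)\big).\tag{10}$$

Suppose that $\langle U,z_1\rangle,\dots,\langle U,z_j\rangle$ all avoid $I_j$ with probability at least $1-j/(kt)$. By continuity of measure, they avoid some open set $W'\supset I_j$ with probability at least $1-(j+\frac12)/(kt)$.

Among $2kt$ disjoint closed intervals of positive length in $\operatorname{int}I_j$, choose one, $I_{j+1}$, that contains $\langle U,z_{j+1}\rangle$ with probability at most $1/(2kt)$. Apply Lemma 15 on the real line to $\psi_j$, $W'$ and a small multiple of $H(\operatorname{dist}(\cdot,I_{j+1}))$. Call the result $\psi_{j+1}$. On runs whose first $j$ queries avoid $W'$, neither the first $j$ answers nor the next query change. This completes the induction.

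Put $\psi=\psi_t$, taking the insertion parameters small enough that $\min\psi\le\eta_k$.

*Hiding the point.* In the run on (10) with $j=t$, some cone $C_i$ contains one of $z_1,\dots,z_t,w_t$ with probability at most $(t+1)/N\le2/k$. For this $i$, set

$$g^{(k+1)}=g^{(k)}\oplus\big(g_i+\psi(\langle U,\cdot\rangle)\big).$$

Lemma 15 applies, and the new set of minimizers is

$$Z_{k+1}=\{w:g_i(w)=0,\ \langle U,w\rangle\in I_t\}.$$

By the choice of $I_0$, its interior contains a ball $B_{k+1}$, centered in $\mathcal M$, of radius at most $1/k$.

By (c), the new run agrees with the run on (10) as long as the queries avoid $C_i$. With probability at least $1-3/k$, its first $t$ queries therefore miss $Z_{k+1}$ and $w_t\notin C_i$. Choose an open set $W_{k+1}$, with $Z_{k+1}\subset W_{k+1}\subset W_k$, for which the same statement holds with probability at least $1-4/k$.

*The limit.* Choose the numbers $a_j$ so that $\sum_{j>k}2a_j\le\epsilon_k/2$ for every $k$. The functions $g^{(k)}$ increase to a finite convex function $g$, and their uniformly Lipschitz gradients converge to $\nabla g$. Outside $W_{k+1}$, the value and gradient of $g$ equal those of $g^{(k+1)}$.

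Stage $j$ raises the minimum by at most $2a_j$. For the function $g_i$ selected at stage $k$, it follows that

$$g-\min g\ge g_i-\epsilon_k/2.$$

By (b), the only minimizer of $g$ is the common point of the balls $B_k$. By (d), the event in (8) at time $t_k$ requires $w_{t_k}\in C_i$. It thus has probability at most $4/k$. ■

Because these problems are noiseless, Theorem 16 also covers methods that use function values or evaluate several gradients per sample.

### 4.4 The Optimal Exponents

**Corollary 17** *Let $1\le r<m\le p$.*

(i) $\alpha_{\rm ex}(r,m)=4/(r(m-r))$.

(ii) *We have $2+\kappa^-\le1/\alpha_{\rm st}(r,m)\le2+\kappa^+$. The two bounds coincide if $r=1$ or $e\ge2d$, and in particular if $m=r+1$. They always differ by less than $1/2$.*

(iii) *We have $\alpha_{\rm st}(r,m)=1/2$ for the five types $(1,2)$, $(1,3)$, $(1,4)$, $(1,5)$ and $(2,3)$. For every other type, $\alpha_{\rm st}(r,m)<1/2$.*

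**Proof** The bounds follow from Theorems 10, 14 and 16. If $r=1$, then $e=d$ and $\kappa^\pm=(d-4)_+/4$. If $r\ge2$ and $m=r+1$, then $\ell\ge d$. If $4<e<2d$, then $\kappa^+-\kappa^-\le1-d/e<1/2$. Finally, both numbers vanish when $e\le4$ and are positive when $e>4$. The five listed types are exactly those with $e\le4$. ■

## 5. Conclusion

Each of the two hypotheses of Lee and Wright (2012) is enough to obtain the correct rank at the usual stochastic exponent. For nondegeneracy this is Theorem 10 with $d=0$, and for quadratic growth it follows from (4) and the selection step of Algorithm 2. When both hypotheses fail, the rank can still be identified, but the best exponent tends to zero as $r(m-r)$ grows. Flat manifolds suffer no such loss.

Our upper bounds count only oracle queries. Their constants grow rapidly with the dimension, and the algorithms are not intended for practice. The exact stochastic exponent remains open when $r\ge2$ and $e<2d$, where Corollary 17(ii) gives only a bracket.

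## Appendix A. Proofs: Geometry of Low-Rank Matrices

**Proof (Lemma 7)** The map $S\mapsto PSQ^T$ is an isometry, so we work with the matrices $S_i$. At most one has trace at most $s/2$, and we discard it.

Let $\sigma\in[s/(2m),R]$ be the largest diagonal entry of a remaining matrix $S$. After moving that entry to the first position, we can write $S=\sigma AA^T$. Here $A$ is $m\times r$ and lower trapezoidal, $A_{11}=1$, and all entries lie in $[-1,1]$. There are $e$ free entries. Thus $S=\sigma\Gamma(y)$ with $y\in[-1,1]^e$, where $\Gamma$ is one of $m$ fixed polynomial maps.

Split the list into $O(\log(1/s))$ classes according to $\Gamma$ and the dyadic range $\sigma\in[\sigma_0,2\sigma_0]$. Within one class, put $t_i=\sigma_0/\sigma_i\in[1/2,1]$. Independence gives matrices $D_i$ of unit norm with

$$\langle D_i,S_j\rangle\le\langle D_i,S_i\rangle-s\qquad(j\ne i).$$

Put $\chi_i(y)=\langle D_i,\Gamma(y)\rangle$, $b_i=\langle D_i,S_i\rangle/\sigma_0$ and $s'=s/(2R)$. Then $|b_i|\le2m$, $\chi_i(y_i)=b_it_i$, and $\chi_i(y_j)\le b_it_j-s'$. Taylor's theorem gives a constant $C_0$ with

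$$\langle\nabla\chi_i(y_i),y_j-y_i\rangle-C_0\|y_j-y_i\|^2\le b_i(t_j-t_i)-s'.\tag{11}$$

If $|b_i|<s'/2$, replace $b_i$ by $s'/2$. Inequality (11) remains valid with $-s'/2$ as its last term. Split again into $O(\log(1/s))$ classes, according to the sign of $b_i$ and the dyadic range $|b_i|\in[b_0,2b_0]$.

Within one class, multiply (11) by $b_0/|b_i|$ and add the same inequality with $i$ and $j$ exchanged. The terms in $t_i,t_j$ cancel. For the vectors $\zeta_i=(b_0/|b_i|)\nabla\chi_i(y_i)+3C_0y_i$, we obtain

$$\langle\zeta_i-\zeta_j,y_i-y_j\rangle\ge s'/2+C_0\|y_i-y_j\|^2\ge\sqrt{2C_0s'}\,\|y_i-y_j\|.$$

The first inequality shows that $y_i\ne y_j$. The $\zeta_i$ are therefore $\sqrt{2C_0s'}$-separated in a bounded subset of $\mathbb R^e$, and each class has $O(s^{-e/2})$ members. ■

**Proof (Lemma 12)** After an orthogonal change of basis, $x_0=\operatorname{diag}(A_0,0)$ with $A_0\succ0$ of order $r$. For $Y\in\mathbb R^{(m-r)\times r}$, put $V=\binom IY(I+Y^TY)^{-1/2}$. Consider $x=VAV^T$, where $A$ is symmetric and $\|A\|=\|A_0\|$. Such matrices $A$ form a sphere of dimension $\ell$.

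Near $(0,A_0)$, this parametrization has the smooth inverse $Y=x_{21}x_{11}^{-1}$, $A=V^TxV$. The range projector $\Pi$ also determines $Y=\Pi_{21}\Pi_{11}^{-1}$ smoothly. Rescaling a small coordinate cube gives a bi-Lipschitz map

$$x:[0,1]^d\times[0,1]^\ell\to\mathcal M\cap B(x_0,\varrho/2).$$

Its values have norm $\|x_0\|$ and satisfy $x\succeq c\Pi$. The projector depends only on the first argument $y$, and $\|\Pi(y)-\Pi(y')\|\ge c\|y-y'\|$.

Let $y$ range over the grid $\sqrt\delta\,\mathbb Z^d\cap[0,1]^d$, which has at least $\delta^{-d/2}$ points. For $\theta=1$, keep $A=A_0$. This proves the last assertion.

In general, put $\gamma=\delta^{\theta/2}=\Lambda\sqrt\delta$. Let $E$ be an $\ell\times d$ matrix with independent entries uniform on $[0,1]$. Map $y$ to $(y,\Lambda Ey\bmod1)$, and say that two grid points *collide* if their images are within $\gamma$ in the maximum norm on $[0,1]^d\times(\mathbb R/\mathbb Z)^\ell$.

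If $y-y'=\sqrt\delta z$, a collision requires $\|z\|_\infty\le\Lambda$. It also requires each coordinate of $\gamma Ez$ to be within $\gamma$ of an integer. Conditionally on all but one entry of its row, such a coordinate is uniform on an interval of length $\gamma\|z\|_\infty$. The collision probability is therefore at most $(2\gamma+2/\|z\|_\infty)^\ell$. Summing over $z$, the expected number of collisions per point is at most

$$D:=C\big(\Lambda^{(d-\ell)_+}\log(1/\delta)+\Lambda^d\gamma^\ell\big).$$

Fix $E$ for which the collision graph has average degree at most $D$. By Turán's theorem, it has an independent set containing at least a fraction $1/(1+D)$ of the grid.

Finally, fold each torus coordinate by $s\mapsto\operatorname{dist}(s,\mathbb Z)$. The folding is 1-Lipschitz, and it is an isometry on each of the $2^\ell$ cubes of side $1/2$ that tile the torus. Keep the points in the most populated cube and apply the map $x$. The folded points are $\gamma$-separated and depend $C\Lambda$-Lipschitz continuously on $y$. This gives (6) and (7). ■

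## Appendix B. Proofs: Auxiliary Results

**Proof (Lemma 4)** In one dimension, maintain an interval that contains a minimizer. Evaluate $u$ at its quarter points $x_1<x_2<x_3$. If the estimate at $x_1$ exceeds that at $x_2$ by more than $2\tau$, discard the left quarter. Treat $x_3$ symmetrically. If neither case occurs, then $u(x_1),u(x_3)\le u(x_2)+4\tau$. Convexity gives $u(x_2)\le\min u+8\tau$, and we return $x_2$.

Otherwise, after $O(\log(2+\Omega/\tau))$ steps the interval has relative length $s\le\min\{1,\tau/\Omega\}$. Return $(1-s)x_2+s\bar x$, where $x_2$ and $\bar x$ are the midpoints of the current and original intervals. This point equals $(1-s)x^*+sz$ for a minimizer $x^*$ and some $z$ in the original interval. Its error is at most $s\Omega\le\tau$.

In dimension $n$, apply this procedure to the minimum of $u$ over the slices of $K$ with fixed first coordinate. That function is convex, attains its minimum, and has oscillation at most $\Omega$. By induction it can be evaluated within $(C_{n-1}+1)\tau$. A final minimization on the selected slice completes the proof. ■

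**Proof (Lemma 15)** Assume $\min g=0$. Near $Z$, a gradient step of length parameter $1/\tau$ stays in the neighborhood where $\nabla g$ is $\tau$-Lipschitz. The descent inequality then gives $\|\nabla g\|^2\le2\tau g$ near $Z$. For small $a$, the convex set $V=\{g\le2a\}$ lies in $W$, and both of these local properties hold on $V$.

The function $g$ grows at least linearly, while $v(w)\le\eta(1+\operatorname{diam}Z+\operatorname{dist}(w,Z))$. We can therefore choose $\eta\le\min\{a,\tau,\sqrt{\tau a}\}$ so that $v\le g/2$ outside $V$ for every admissible $v$. There we have $g-v>a$, and hence $g\oplus v=g$.

The map $(x,y)\mapsto y+aH((x-y)/a)$ is convex and nondecreasing in both arguments. Thus $g\oplus v$ is convex, and its gradient is a convex combination of $\nabla g$ and $\nabla v$. On $V$, that gradient has Lipschitz constant at most

$$\tau+a^{-1}\sup_V\|\nabla g-\nabla v\|^2\le\tau+a^{-1}\big(3\sqrt{\tau a}\big)^2=10\tau.$$

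The two inequalities in the statement follow from $H(s)\ge s-1/2$ and $H\ge0$. On $Z$ we have $g-v\le0$, so $g\oplus v=a/2+v$ there. The minimizers are therefore those of $v$, and the gradient is $\eta$-Lipschitz near them. ■
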